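# Allocation of the singly replicated treatments in *A*-optimal partially replicated block designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study block designs in which every treatment has one or two plots. Bailey and Mukerjee (2026) expressed the *A*-criterion for these designs in terms of the numbers $s_1,\dots,s_b$ of singly replicated treatments in the blocks. They bounded it from below, and left open whether these numbers should be nearly equal. We answer this question whenever the average number of plots per block given to twice replicated treatments exceeds an absolute constant. Every *A*-optimal design is then binary, and its $s_j$ differ by at most two. Two cannot be replaced by one: for an infinite family of parameters we find the unique *A*-optimal design, and its $s_j$ take three values. In this family, near equality ceases to be optimal as the proportion of singly replicated treatments passes $3/4$. We also give ranges in which near equality does hold, and strengthen the lower bound.

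## 1. Introduction

In early generation variety trials, shortage of seed may allow two plots for some varieties and only one for the others. Bailey and Mukerjee (2026), hereafter BM, studied block designs for this situation without prescribing the numbers $s_1,\dots,s_b$ of singly replicated treatments in the blocks. Their Theorem 1 gives the *A*-criterion in terms of these numbers and the subdesign of twice replicated treatments. It leads to a lower bound, which they used to show that many designs are highly efficient. Exact optimality was settled only in small cases, and they pointed out that taking the $s_j$ equal or nearly equal had no theoretical justification.

We pass from efficiency to exact optimality. Suppose that the average block size of the subdesign exceeds an absolute constant. Our main result, Theorem 2, shows that the $s_j$ of an *A*-optimal design then differ by at most two, whatever the number and size of the blocks. They differ by at most one when pairs of blocks share, on average, at most $1/11$ or at least $7/4$ treatments. Theorem 3 shows that a difference of two does occur between these ranges, so the intuitive rule is false in general.

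For ordinary block designs, the parallel question is whether optimal designs are nearly equireplicate; see John and Mitchell (1977). Cheng (1992) showed that, with the other parameters fixed and sufficiently many blocks, *A*-optimal designs are (M,S)-optimal; see also Cakiroglu and Cameron (2019). The failures of near equality known to us, discussed by Bailey and Cameron (2013) and Johnson and Walters (2022), have small average replication.

For the *D*-criterion, Constantine (2026) recently proved that simple graphs with the most spanning trees have degrees differing by at most one. He compares an optimal graph with those obtained by replacing or switching edges. We use such exchanges too. Here, however, the criterion has weights that depend on the design, multiple edges are allowed, and the answer is different.

Section 2 puts the criterion in a convenient form, and Section 3 improves the bound of BM. Section 4 proves the structure theorem, and Section 5 shows that it is sharp. Section 6 lists open problems. Two technical lemmas are proved in the appendices.

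## 2. Setup, notation and a proposition

A design $d_0$ has $b\ge3$ blocks of size $k$, with $u$ twice replicated and $w=bk-2u$ singly replicated treatments. Put $v=u+w$ and $f=w/v$. The model is additive with fixed effects and uncorrelated errors, whose common variance is taken to be one. Let $\mathcal D_0$ be the class of all connected designs with the given $(u,b,k)$, binary or not. Write $A(d_0)$ for the sum of the variances of the best linear unbiased estimators of all pairwise treatment contrasts. An *A*-optimal design minimizes $A(d_0)$ over $\mathcal D_0$.

Represent $d_0$ by a graph $\Gamma$ whose vertices are the blocks. Each twice replicated treatment is an edge joining the blocks of its two plots, and a loop counts twice towards the degree. Vertex $j$ then has degree $r_j=k-s_j$. Thus $\mathcal D_0$ corresponds to the connected multigraphs with $b$ vertices, $u$ edges and all degrees at most $k$.

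Let $M=(m_{ij})$ be the adjacency matrix, where $m_{jj}$ is twice the number of loops at $j$. Let $D=\operatorname{diag}(r_j)$ and $L=D-M$, and let $G=L^+$ be the Moore-Penrose inverse. Write $e_j$ for the unit vectors, $e_{ij}=e_i-e_j$, and $\Pi=I-b^{-1}11^T$. The effective resistance between $i$ and $j$ is $R_{ij}=e_{ij}^TGe_{ij}$. Put
$$r=2u/b,\qquad p=u\Big/\binom b2,\qquad \theta=pb=r+p,\qquad \omega=2k-r=2v/b .$$
Then $r\le k\le\omega\le2k$ and $r\le\theta\le3r/2$.

Finally, let $\eta_j=r_j-r$, $\Delta=\max_j|\eta_j|$ and $\omega_j=k+s_j=\omega-\eta_j$. Define the matrix $\Omega=\operatorname{diag}(\omega_j)-(\omega_i\omega_j)/(2v)$. For every vector $a$,
$$a^T\Omega a=\min_\alpha\sum_j\omega_j(a_j-\alpha)^2. \tag{1}$$
Hence $k\Pi\preceq\Omega\preceq2k\Pi$ in the nonnegative definite (nnd) order, and $\|\Omega-\omega\Pi\|\le\Delta$ in operator norm. The following proposition is a reformulation of Theorem 1 of BM.

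**Proposition 1**. *We have $A(d_0)=A_0+v\Psi$, where $A_0=\frac12w(3u+2w-b-1)+\frac12u(u-b)$ and*
$$\Psi=\operatorname{tr}(\Omega G)=\frac1{2v}\sum_{i<j}\omega_i\omega_jR_{ij}=\sum_j\omega_jG_{jj}-\frac{\eta^TG\eta}{2v}. \tag{2}$$

*Proof.* Let treatment $i$ have replication $\nu_i$, and let $a_i$ be the average of $e_j$ over the blocks of its plots. Block contrasts are estimated from differences within treatments, with dispersion matrix $2G$, and these differences are uncorrelated with the treatment means. So the contrast between treatments $i$ and $i'$ has variance
$$\nu_i^{-1}+\nu_{i'}^{-1}+2(a_i-a_{i'})^TG(a_i-a_{i'}).$$
The vector $\sum a_i$ has entries $\omega_j/2$, and $\sum a_ia_i^T=\frac12\operatorname{diag}(\omega_j)-\frac14L$. Summing over pairs gives $(v-1)(w+u/2)-v(b-1)/2+v\operatorname{tr}(\Omega G)$, which is the stated expression. The other forms in (2) follow from the definition of $\Omega$ and $G1=0$. □

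Let $\hat M=D^{-1/2}MD^{-1/2}$ have eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_b\ge-1$ and orthonormal eigenvectors $q_i$, with $q_1$ proportional to $D^{1/2}1$. The matrix $D^{-1/2}(I-\hat M)^+D^{-1/2}$ is a generalized inverse of $L$. So, for every nnd $X$ with $X1=0$,
$$\operatorname{tr}(XG)=\sum_{i\ge2}\frac{q_i^TD^{-1/2}XD^{-1/2}q_i}{1-\mu_i}. \tag{3}$$

## 3. An improved lower bound on the *A*-criterion

The bound of BM is
$$A_{\rm bound}=\tfrac12w(3u+2w-b-1)+\frac{u(u-1)^2}{2u-b}+\frac{kw(b-1)^2}{u}.$$
Let $h$ be the value of $\sum1/r_j$ when the $r_j$ are integers that sum to $2u$ and differ by at most one. By convexity, $\sum1/r_j\ge h\ge b/r$ for every design.

**Theorem 1**. *Every $d_0$ in $\mathcal D_0$ satisfies $A(d_0)\ge A^\#$, where*
$$A^\#=A_{\rm bound}+\frac{u(u-b)(b-2)^2}{2b(2u-b)}+2kv\Big(1-\frac1b\Big)^2\Big(h-\frac br\Big).$$
*In particular, $A^\#>A_{\rm bound}$ whenever $u>b$. The bound is attained if the subdesign is a linked block design, that is, if $\Gamma$ has no loops and all $m_{ij}$ with $i\ne j$ are equal.*

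*Proof.* Let $\mathcal K=\sum_{i\ge2}(1-\mu_i)^{-1}$. Taking $X=D-D11^TD/(2u)$ in (3) gives $\mathcal K=\sum r_jG_{jj}-\eta^TG\eta/(2u)$. Since $u+v=bk$, equation (2) becomes
$$v\Psi=u\mathcal K+k\sum_j(2v-br_j)G_{jj},$$
where $2v-br_j=w+bs_j\ge0$.

As $\sum_{i\ge2}(1-\mu_i)\le b$, we have $\mathcal K\ge(b-1)^2/b$. As in Lemma 1 of BM, the Cauchy-Schwarz inequality gives $r_jG_{jj}\ge L_{jj}G_{jj}\ge(1-1/b)^2$. Therefore
$$A(d_0)\ge A_0+u(b-1)^2/b+k(b-1)^2(2vh/b^2-1). \tag{4}$$
The right side simplifies to $A^\#$. For a linked block design $L=\theta\Pi$, and every step is an equality. □

**Example 1**. For $(u,b,k)=(12,4,7)$ we get $A_{\rm bound}=171.6$ and $A^\#=174$. So the linked block design to which BM assign efficiency 0.986 is exactly *A*-optimal. □

## 4. Structure of *A*-optimal designs

**Theorem 2**. *There is an absolute constant $K$ such that, whenever $r=2u/b\ge K$, every A-optimal design in $\mathcal D_0$ is binary and has the following properties.*

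(a) *$\max s_j-\min s_j\le2$.*

(b) *If $p\le1/11$ or $p\ge7/4$, then $\max s_j-\min s_j\le1$.*

(c) *If $p\ge7/4$, then the block intersection numbers $m_{ij}$, $i\ne j$, also differ by at most one.*

Throughout this section and the appendices, $\Gamma$ is *A*-optimal and $r\to\infty$. All $O$ and $o$ terms are uniform in $b$, $k$ and the vertices concerned. It suffices to prove each assertion for all large $r$.

*4.1. The effect of exchanging edges*

Let $B=\theta\Pi-L$, with columns $B_j$, and put
$$P=B/\theta,\qquad Y=\theta G,\qquad \Lambda=Y^2+Y,\qquad \Phi=Y^2+2Y.$$
On vectors orthogonal to $1$ we have $Y=(I-P)^{-1}$. Hence $YP=Y-\Pi$, and
$$Y=\Pi+P+PYP,\qquad Y^2=\Pi+2P+P\Phi P,\qquad \Phi P=\Lambda-2\Pi. \tag{5}$$
Write $\langle a,a'\rangle=a^Ta'/(2\theta)$, and define
$$\kappa_j=\langle B_j,YB_j\rangle,\qquad \sigma_j=\langle B_j,\Lambda B_j\rangle,\qquad \rho_j=\langle B_j,\Phi B_j\rangle=\sigma_j+\kappa_j .$$
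Define $\sigma_{ij}$ and $\rho_{ij}$ likewise, with $B_i-B_j$ in place of $B_j$. Let $N_{ij}$ be the number of vertices $z\ne i,j$ for which $m_{iz}+m_{jz}$ is odd. The first lemma is proved in Appendix 1.

**Lemma 1**. (a) *The graph $\Gamma$ has no loops, $\Delta=O(r^{1/2})$, and $\|(Y-\Pi)e_j\|=O(r^{-1/2})$ for all $j$.*

(b) *If the entries of $B$ are $O(1)$, then $\sigma_{ij}\le N_{ij}/\theta+o(1)$ for all $i,j$.*

Since $\|L\|\le2\max r_j$, the nonzero eigenvalues of $Y$ are at least $\frac12-o(1)$. So, up to factors $1+o(1)$,
$$\tfrac12\Pi\preceq Y\preceq\tfrac23\Lambda,\qquad \tfrac34\Pi\preceq\Lambda,\qquad \tfrac54\Pi\preceq\Phi\preceq\tfrac53\Lambda. \tag{6}$$
Also $\|YB_j\|=\theta\|(Y-\Pi)e_j\|=O(r^{1/2})$. Hence $\|B_j\|=O(r^{1/2})$, and all the $\kappa$, $\sigma$ and $\rho$ terms are $O(1)$.

Put $\gamma=\theta/\omega$ and $\beta=1+\gamma-\gamma^2/b$. Since $\gamma\le b/(b-1)$, we have $\beta\ge1+\gamma/2$. An *exchange* replaces a bounded number of edges by equally many others, so that the resulting graph $\Gamma'$ has no loops and all its degrees are at most $k$. Primes refer to $\Gamma'$. The next lemma is proved in Appendix 2.

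**Lemma 2**. *After an exchange, $\Gamma'$ is connected and, with error $O\{(1+\Delta)r^{-1/2}\}$,*
$$\frac{\theta^3}{2\omega}(\Psi'-\Psi)=\frac\beta2\sum_j(r_j'^2-r_j^2)+\sum_{i<j}(m_{ij}'^2-m_{ij}^2)-\sum_{i<j}(m_{ij}'-m_{ij})\rho_{ij}-\gamma\sum_j(r_j'-r_j)\kappa_j .$$

**Lemma 3**. *The entries of $B$ are $O(1)$. If $x,y,z$ are distinct, $r_x>r_y$ and $m_{xz}\ge1$, then*
$$\beta(r_x-r_y-1)+2(m_{xz}-m_{yz}-1)\le\rho_{xz}-\rho_{yz}+\gamma(\kappa_x-\kappa_y)+o(1). \tag{7}$$
*If $x,y,z,z'$ are distinct and $m_{xz},m_{yz'}\ge1$, then*
$$2(m_{xz}-m_{yz}-1)+2(m_{yz'}-m_{xz'}-1)\le\rho_{xz}+\rho_{yz'}+o(1). \tag{8}$$

*Proof.* For (7), replace an edge $xz$ by $yz$. For (8), replace $xz,yz'$ by $yz,xz'$. Since $\Psi'\ge\Psi$, Lemma 2 gives both inequalities, at first with error $O(1)$. Note that
$$\sum_{z\ne x,y}(m_{xz}-m_{yz})=r_x-r_y. \tag{9}$$
If $r_x>r_y$, then some $z$ has $m_{xz}>m_{yz}$, and (7) gives $r_x-r_y=O(1)$. Thus $\Delta=O(1)$, and the errors are in fact $o(1)$.

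Next, if $m_{xz}-m_{yz}>|r_x-r_y|$, then (9) supplies $z'$ with $m_{yz'}>m_{xz'}$, and (8) gives $m_{xz}-m_{yz}=O(1)$. So the $m_{ij}$ with $i\ne j$ all lie within $O(1)$ of their mean $p$. Finally, $B_{ij}=m_{ij}-p$ for $i\ne j$, and $B_{jj}=-\eta_j$. □

Lemma 1(b) now applies. Since $N_{ij}\le\min(r_i+r_j,b)$,
$$\sigma_{ij}\le N_{ij}/\theta+o(1)\le\min(2,1/p)+o(1). \tag{10}$$
Let $\bar\sigma$ be the mean of the $\sigma_j$. As $\sum B_j=0$, we also have
$$b^{-1}\sum_j\sigma_{xj}=\sigma_x+\bar\sigma. \tag{11}$$

*4.2. Estimates for $p\le1$*

When $p\le1$, we have $b\ge r$, $\theta=r+O(1)$ and $\beta=1+\gamma+o(1)$. The quantities $T_{ij}=m_{ij}+\langle B_i,\Phi B_j\rangle$ are then $O(1)$.

**Lemma 4**. *Let $p\le1$. The following hold up to $o(1)$, for all vertices $x,y$, distinct or not.*

(a) $\sum_z(m_{xz}/r_x)T_{yz}=p+\langle B_y,\Lambda B_x\rangle$.

(b) $\frac12-p\le\kappa_x\le\frac12\sigma_x+\frac14p$, *and* $\sigma_x-\kappa_x\ge\frac12-\frac32p$.

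(c) $\kappa_x-\kappa_y\le\frac34$. *If $p\le8/11$, then* $\kappa_x-\kappa_y\le\frac9{16}$.

*Proof.* (a) The columns of $M$ satisfy $M_x=B_x+p1+O(1)e_x$. Hence
$$M_x^TM_y=B_x^TB_y+p\theta+O(1),\qquad \sum_zm_{xz}B_z=\theta PB_x+O(1)B_x. \tag{12}$$
Now use the last identity in (5).

(b) The first equation in (12) gives
$$\langle B_x,B_x\rangle=\frac{1-p}2+\frac1{2\theta}\sum_im_{ix}(m_{ix}-1)+o(1). \tag{13}$$
As $M$ has nonnegative entries,
$$B_x^TLB_x=M_x^TLM_x+O(r^{3/2})\le M_x^TDM_x+O(r^{3/2})=\theta\|B_x\|^2+p\theta^2+O(r^{3/2}).$$
Thus $\langle B_x,PB_x\rangle\ge-p/2-o(1)$. The two lower bounds follow from $Y\succeq\Pi+P$ and $Y^2\succeq\Pi+2P$. The upper bound follows from $2Y\preceq\Lambda-P$, which holds because $\lambda^2-\lambda-1+1/\lambda=(\lambda-1)^2(\lambda+1)/\lambda\ge0$ for $\lambda>0$.

(c) By (6), (10), (11) and (13),
$$\sigma_x\le-\frac38(1-p)+\frac1{\theta b}\sum_{i,j}\Big\{[m_{ix}+m_{ij}\text{ is odd}]-\frac38m_{ij}(m_{ij}-1)\Big\}+o(1),$$
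where $[\,\cdot\,]$ denotes an indicator. The term in braces is at most $m_{ij}$ if $m_{ix}$ is even, and at most $1-\frac38m_{ij}$ if $m_{ix}$ is odd. The mean of $m_{ij}$ over $j$ is $p\{1+O(1/r)\}$, and at most $r_x$ of the $m_{ix}$ are odd. Therefore
$$\sigma_x\le-\tfrac38(1-p)+1+\max(0,\,1-\tfrac{11}8p)+o(1).$$
If $p\ge8/11$, then $\sigma_x\le1+o(1)$, and (b) gives $\kappa_x\le\frac34+o(1)$. If $p\le8/11$, then $\sigma_x\le\frac{13}8-p+o(1)$, and so $\kappa_x\le\frac{13}{16}-\frac14p+o(1)$. The result follows because $\kappa_y\ge\frac14(1-p)-o(1)$, by (6) and (13). □

*4.3. Proof of Theorem 2*

The design is binary by Lemma 1(a). Let $x$ and $y$ have the largest and smallest degrees, and put $\delta=r_x-r_y$ and $\phi=\kappa_x-\kappa_y$. We may suppose that $\delta\ge1$. By (9), some $z_0\ne x,y$ has $m_{xz_0}>m_{yz_0}$. Then (7) gives
$$\beta(\delta-1)\le\rho_{xz_0}-\rho_{yz_0}+\gamma\phi+o(1). \tag{14}$$

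*The range $p\ge1$.* By (6), (10) and (11), every $\rho_{ij}$ is at most $5/(3p)+o(1)$, and $\phi\le2/(3p)+o(1)$. As $\beta\ge1+\gamma/2$, inequality (14) yields $\delta-1\le5/(3p)+o(1)$. Hence $\delta\le2$, and $\delta\le1$ if $p\ge7/4$.

*Part (a) for $p\le1$.* Inequality (7) can be written as
$$\beta(\delta-1)\le2-2T_{xz}+2T_{yz}+\rho_x-\rho_y+\gamma\phi+o(1).$$
Average this over $z$ with weights $m_{xz}/r_x$. The excluded vertex $z=y$ has weight $O(1/r)$, so Lemma 4(a) gives
$$(1+\gamma)(\delta-1)\le2-\sigma_{xy}+(1+\gamma)\phi+o(1). \tag{15}$$
Suppose that $\delta\ge3$. Since $\phi<2$, inequalities (14) and (15) imply
$$\rho_{xz_0}-\rho_{yz_0}\ge2-o(1),\qquad \sigma_{xy}\le\phi+o(1). \tag{16}$$

Put $a=(B_x-B_{z_0})-2(B_x-B_y)$. Expanding the quadratic forms shows that
$$\rho_{xz_0}-\rho_{yz_0}=\tfrac12\rho_{xz_0}+\rho_{xy}-\tfrac12\langle a,\Phi a\rangle .$$
For $i\ne x,y,z_0$, the entry $a_i$ is an integer with the same parity as $m_{xi}+m_{z_0i}$. Hence $\|a\|^2\ge N_{xz_0}-1$. By (6), (10) and (16),
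$$\rho_{xz_0}-\rho_{yz_0}\le\Big(\frac56-\frac5{16}\Big)\frac{N_{xz_0}}\theta+\frac53\sigma_{xy}+o(1)\le\frac{25}{48}\min(2,1/p)+\frac53\phi+o(1).$$
By Lemma 4(c), the right side is at most $95/48+o(1)$ if $p\le8/11$, and at most $755/384+o(1)$ otherwise. Both constants are less than 2, which contradicts (16). So $\delta\le2$.

*Part (b) for $p\le1/11$.* Choose $z$ with probability $m_{xz}/r_x$. Independently, choose an ordered pair $(i,j)$ with probability $m_{ij}/(2u)$. The vertices $x,y,z,i,j$ are distinct with probability $1-O(1/r)$. When they are, replace $xz,ij$ by $zi,jy$. Lemma 2 gives
$$\beta(\delta-1)\le4+2(T_{zi}+T_{jy}-T_{xz}-T_{ij})+\rho_x-\rho_y+\gamma\phi+o(1).$$
Each of $i$ and $j$ is uniformly distributed up to a factor $1+O(1/r)$. So, up to $o(1)$, the four $T$ terms have means $p$, $p$, $p+\sigma_x$ and $p+\bar\sigma$, the last two by Lemma 4(a). Lemma 4(b) and (c) now give
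$$(1+\gamma)(\delta-1)\le4-2\bar\sigma-(\sigma_x-\kappa_x)-\rho_y+\gamma\phi+o(1)\le10p+\tfrac9{16}\gamma+o(1).$$
Hence $\delta\le1$.

*Part (c).* Now let $x,y,z$ be any distinct vertices. If $m_{xz}-m_{yz}\ge2$, then (b) and (9) supply $z'$ with $m_{yz'}>m_{xz'}$. Inequality (8) gives $2\le10/(3p)+o(1)$, which is false for $p\ge7/4$. So pairs with a common vertex have multiplicities differing by at most one.

Suppose that two disjoint pairs have $m_{ij}\ge m+1$ and $m_{i'j'}\le m-1$, for some integer $m$. Then every multiplicity at $i$ is at least $m$, and every multiplicity at $i'$ is at most $m$. This gives $r_i-r_{i'}\ge2$, contradicting (b). □

*4.4. Consequences for the minimum of the criterion*

**Corollary 1**. (a) *Let $u=\lambda\binom b2+t$, for integers $\lambda$ and $t$ with $|t|\le b/2$. If $r\ge K$ and $p\ge7/4$, then the A-optimal design is unique up to relabelling. Its subdesign arises from a linked block design by adding ($t>0$) or deleting ($t<0$) one common treatment in each of $|t|$ disjoint pairs of blocks.*

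(b) *If $r\to\infty$ and $p\to0$, then $\min A(d_0)=A^\#+\{2+o(1)\}v^2/r^2$, uniformly in $k$.*

*Proof.* (a) No other graph satisfies Theorem 2(b) and (c).

(b) By (5),
$$G_{jj}=\theta^{-1}(1-1/b)+\theta^{-2}(2\kappa_j-\eta_j). \tag{17}$$
By (10) and (11), $\bar\sigma\le1+o(1)$. So Lemma 4(b) shows that the mean of the $\kappa_j$ tends to $\frac12$. Also $\eta^TG\eta\le\|\eta\|^2\operatorname{tr}G=O(v^2/r^3)$. Hence (2) gives
$$v\Psi=v\omega(b-1)/\theta+\{2+o(1)\}v^2/r^2.$$
On the other hand, $h=b/r+O(b/r^3)$, so (4) gives $A^\#-A_0=v\omega(b-1)/\theta+O(v^2/r^3)$. □

Part (a) proves, within its range, the exact optimality of the nearly linked block construction proposed by BM. A related result for the Kirchhoff index $\sum_{i<j}R_{ij}$ of nearly complete simple graphs is due to Xu et al. (2016).

## 5. *A*-optimal designs whose $s_j$ differ by two

Let $b=2n+1$ and $u=n(n+1)-t$, where $1\le t<n$. From an $n\times(n+1)$ array delete $t$ cells, no two in the same row or column. Put the $u$ twice replicated treatments in the remaining cells, and take the rows and columns as blocks. Fill the blocks to size $k$ with singly replicated treatments, and call the result $d^*$.

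The graph $\Gamma^*$ of this design is the complete bipartite graph $K_{n,n+1}$ minus a matching. Its $s_j$ take all three values $k-n-1$, $k-n$ and $k-n+1$.

**Theorem 3**. *For every $\epsilon>0$ there is $c>0$ such that the following hold whenever $b=2n+1$, $u=n(n+1)-t$ and $1\le t\le cn$.*

(a) *If $f\ge\frac34+\epsilon$, then $d^*$ is the unique A-optimal design, up to relabelling.*

(b) *If $f\le\frac34-\epsilon$, then every A-optimal design has $\max s_j-\min s_j\le1$.*

*Proof.* It suffices to treat sequences with $n\to\infty$ and $t=o(n)$. Then $b/r=2+o(1/n)$, $p\to\frac12$, $k\ge n+1$ and $\beta=2-f+o(1)$. Let $\Gamma$ be *A*-optimal.

*Step 1: an expansion of $\Psi$.* This step applies to both $\Gamma$ and $\Gamma^*$, since both are loopless with degrees $r+O(1)$. Put $\alpha_j=\omega_j/r_j=2k/r_j-1$. By (3), $\Psi=\sum_{i\ge2}\pi_i/(1-\mu_i)$, where
$$\pi_i=q_i^T\operatorname{diag}(\alpha_j)q_i-(q_i^TD^{1/2}\alpha)^2/(2v).$$
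By (1), $k/\max r_j\le\pi_i\le2k/\min r_j$. The subtracted terms, summed over $i\ge2$, total at most $\sum r_j(\alpha_j-\omega/r)^2/(2v)=O(k/n^3)$.

Write
$$\frac1{1-\mu}=1+\mu+\frac{\mu^2}2+\zeta(\mu),\qquad \zeta(\mu)=\frac{\mu^2(1+\mu)}{2(1-\mu)}\ge0 .$$
The polynomial part contributes
$$\sum_j\alpha_j+\frac12\sum_{i,j}\frac{\alpha_jm_{ij}^2}{r_ir_j}-\frac{5v}{2u}+O(k/n^3)$$
to $\Psi$, where $5v/(2u)$ accounts for the omitted eigenvalue $\mu_1$. Moreover,
$$\sum_{i,j}\frac{\alpha_jm_{ij}}{r_ir_j}-\frac1r\sum_j\alpha_j=\sum_{i,j}m_{ij}\Big(\frac1{r_i}-\frac1r\Big)\Big(\frac{\alpha_j}{r_j}-\frac\omega{r^2}\Big)=O(k/n^3).$$
Therefore
$$\Psi=\Big(1+\frac1{2r}\Big)\sum_j\alpha_j-\frac{5v}{2u}+\sum_{i,j}\frac{\alpha_jm_{ij}(m_{ij}-1)}{2r_ir_j}+\sum_{i\ge2}\pi_i\zeta(\mu_i)+O(k/n^3). \tag{18}$$
In the same way, $\sum m_{ij}/(r_ir_j)=b/r+O(n^{-2})$, so that
$$\operatorname{tr}\hat M^2=2+\sum_{i,j}\frac{m_{ij}(m_{ij}-1)}{r_ir_j}+o(1/n). \tag{19}$$

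*Step 2: $\Gamma$ is close to $K_{n,n+1}$.* The graph $\Gamma^*$ is simple and has $\mu_b=-1$. By (19), it satisfies $\sum_{1<i<b}\mu_i^2=o(1/n)$. It also has $\sum1/r_j=h+O(t/n^3)$, whereas $\sum1/r_j\ge h$ for $\Gamma$. Comparing (18) for the two graphs shows that $\Gamma$ satisfies
$$\sum_{i,j}m_{ij}(m_{ij}-1)=o(n),\qquad \sum_{i\ge2}\mu_i^2(1+\mu_i)=o(1/n).$$
Together with (19), these give $\operatorname{tr}\hat M^3=o(1/n)$. So deleting $o(n)$ repeated edges leaves a simple graph with $u_0=b^2/4-o(n)$ edges and $o(n^2)$ triangles.

We now use an averaging argument that goes back to Erdős et al. (1988). Split this simple graph into the neighbourhood of a vertex and its complement. If the neighbourhood spans $m$ edges and has degree sum $s$, then $u_0-s+2m$ edges lie within the two parts. Over all vertices, the mean of $m$ is $o(n)$, and the mean of $s$ is at least $(2u_0/b)^2=u_0-o(n)$.

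Hence some partition $V_1,V_2$ has only $o(n)$ edges within parts. Since $|V_1||V_2|\le b^2/4$, both parts have size $n+o(n)$, and $\Gamma$ differs in $o(n)$ edges from the complete bipartite graph on them. Call a vertex *untouched* if it meets none of these differences. All but $o(n)$ vertices are untouched, and their degrees are $|V_2|$ or $|V_1|$. As $b$ is odd, Theorem 2(a) lets us take $|V_1|=n$ and $|V_2|=n+1$.

*Step 3: the effect of an exchange.* Let $\chi_j$ be $1$ on $V_1$ and $-1$ on $V_2$. Then $\|B_j+\frac12\chi_j\chi\|=o(n^{1/2})$. The Laplacian $L_0$ of $K_{n,n+1}$ has nonzero eigenvalues $n$, $n+1$ and $b$, and $L_0\Pi\chi=b\Pi\chi$. Since $\|L-L_0\|=o(n)$, we have $\|Y-\theta L_0^+\|=o(1)$.

It follows that, up to $o(1)$, every $\kappa_j$ equals $\frac18$, while $\rho_{ij}$ is $0$ within a part and $\frac54$ between parts. Let $\iota_1$ and $\iota_2$ count the edges within $V_1$ and $V_2$. By Lemma 2, no exchange can lower
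$$Q=\frac\beta2\sum_jr_j^2+\sum_{i<j}m_{ij}^2+\frac54(\iota_1+\iota_2)$$
by an amount bounded away from zero.

*Step 4: part (a).* Here $\frac54-\beta\ge\epsilon-o(1)$. Let $\xi_j$ be $r_j$ minus the degree of $j$ in $K_{n,n+1}$. Then $\sum\xi_j=-2t$ and $\sum\chi_j\xi_j=2(\iota_1-\iota_2)$. So, apart from an additive constant,
$$Q=\frac\beta2\sum_j\xi_j(\xi_j+1)+\sum_{i<j}m_{ij}(m_{ij}-1)+\Big(\frac54+\beta\Big)\iota_1+\Big(\frac54-\beta\Big)\iota_2 .$$

If $\xi_x\le-2$, then $x$ has a non-neighbour $x'$ in the other part. We *repair* $x$ by adding $xx'$ and deleting the edge from $x'$ to an untouched vertex. This raises $\xi_x$ by one and lowers $Q$ by at least $\beta$. Hence every $\xi_j\ge-1$.

Call an edge *surplus* if it is repeated or lies within a part, and suppose that one exists. As $t\ge1$, some $x$ has $\xi_x=-1$, and so has a non-neighbour $x'$ in the other part. Choose a surplus edge at $x'$ if there is one. Otherwise $\xi_{x'}=-1$, and we choose any surplus edge. Add $xx'$, delete the chosen edge, and repair each of its ends at which $\xi$ has fallen to $-2$.

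No term $\xi_j(\xi_j+1)$ increases, and no degree is raised above $n+1$. Yet $Q$ falls by at least $\frac54-\beta$, a contradiction. So there are no surplus edges, and $\Gamma$ is $K_{n,n+1}$ minus a matching.

*Step 5: part (b).* Here $\beta-\frac54\ge\epsilon-o(1)$. If $r_y\le n-1$, choose a non-neighbour $z\ne y$ of $y$ in $V_2$, and an untouched $x$ in $V_1$. Replacing $xz$ by $yz$ lowers $Q$ by at least $\beta-\frac54$. So every degree is at least $n$.

Suppose that $r_x\ge n+2$. If $x$ has a neighbour $z$ in $V_2$, replace $xz$ by $yz$, where $y\ne z$ is untouched in $V_2$. This again lowers $Q$ by at least $\beta-\frac54$. Otherwise $x$ lies on a repeated edge, and we replace one copy by an edge joining two untouched vertices of $V_2$. This does not increase $\sum r_j^2$, and it lowers $Q$ by at least $2-\frac54$. Hence every degree is $n$ or $n+1$. □

**Remark 1**. As $k\to\infty$ with $u$ and $b$ fixed, $\Psi/(2k)$ tends to $b^{-1}\sum_{i<j}R_{ij}$, and the restriction on degrees disappears. So, for $1\le t\le cn$, the graph $\Gamma^*$ minimizes the Kirchhoff index among all graphs of its order and size. The theorem of Constantine (2026) therefore fails if the number of spanning trees is replaced by the Kirchhoff index, even at arbitrarily large average degree. □

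## 6. Concluding remarks

Theorems 2 and 3 show that, for large $r$, the largest possible value of $\max s_j-\min s_j$ in an *A*-optimal design is exactly two. The exceptions to near equality found here occur when singly replicated treatments predominate, which is the case emphasized by BM.

We have not computed the constants $K$ and $c$, so these two theorems do not certify any particular small design. Theorem 1 has no such restriction. It would be useful to know the least admissible $K$, and all limiting values of $p$ between $1/11$ and $7/4$ at which near equality fails. The corresponding questions for the *MV*-criterion are not treated here.

## Appendix 1: Proof of Lemma 1

We use two standard facts about electrical networks. First, $R_{xy}\ge1/r_y$. Second, by the maximum principle, the entries of $Ge_{xy}$ lie in an interval of length $R_{xy}$, whose ends are the entries at $x$ and $y$. Put $H_{ij}=e_{ij}^TG\Omega Ge_{ij}$. Then
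$$H_{ij}\ge k\|Ge_{ij}\|^2\ge kR_{ij}^2/2. \tag{A.1}$$

*Step 1: $\|Ge_{ij}\|=O(1/r)$ for all $i,j$.* Let $R_*=\max R_{ij}$ and $\tau=kR_*$. Put $\mathcal F=G\Omega G+\tau G$ and $F_{ij}=e_{ij}^T\mathcal Fe_{ij}=H_{ij}+\tau R_{ij}$. Choose $x,y$ to maximize $F_{xy}$. By (A.1), $F_{xy}\ge\frac32kR_*^2$, and hence $H_{xy}\ge F_{xy}/3$.

The inequality $F_{zy}\le F_{xy}$ says that $F_{xz}\le2e_{xy}^T\mathcal Fe_{xz}$. Since $\sum_zm_{xz}e_{xz}=Le_x$, the maximum principle gives
$$\sum_zm_{xz}F_{xz}\le2e_{xy}^TG\Omega e_x+2\tau\le6\tau. \tag{A.2}$$
The same bound holds at $y$.

The sum of $F$ over all edges is $\Psi+\tau(b-1)$, and $\Psi\le2k\operatorname{tr}G\le\tau(b-1)$. So some edge $ii'$, possibly a loop, has $F_{ii'}\le4\tau/r$. By the triangle inequality for $H^{1/2}$, and interchanging $x$ and $y$ if necessary, we may assume that $H_{xi}\ge H_{xy}/4\ge F_{xy}/12$. We claim that
$$H_{xi}/(1+2R_*)=O(\tau/r). \tag{A.3}$$

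This is immediate if $x=i'$, so suppose otherwise. If $r_x<k$, replace $ii'$ by $ix$. If $r_x=k$, use (A.2) to choose an edge $xz$ with $F_{xz}\le6\tau/r$, and replace $ii',xz$ by $ix,i'z$. Let $a_1=e_{ii'}$, and let $a_2$ be $0$ or $e_{xz}$ in the respective cases. Then
$$L'\succeq\tfrac12(L+2e_{xi}e_{xi}^T)+\tfrac14(L-4a_1a_1^T)+\tfrac14(L-4a_2a_2^T).$$
As $a_l^TGa_l\le6/r$, we have $L'\succeq(1-12/r)L$, so $\Gamma'$ is connected. Convexity of matrix inversion and the Sherman-Morrison formula give
$$\operatorname{tr}(\Omega G')\le\Psi-H_{xi}/(1+2R_{xi})+O(\tau/r).$$
At most one weight $\omega_j$ increases, and only by one. By (2), this adds at most $\max R'_{jl}=O(R_*)=O(\tau/r)$ to $\Psi'$. Optimality now proves (A.3).

Since $H_{xi}\ge kR_*^2/8$, (A.3) gives $R_*=O(1/r)$. It then gives $F_{xy}=O(k/r^2)$, and (A.1) completes the step.

*Step 2: redistributing two blocks.* Now let $x\ne y$ be arbitrary, and let $\ell$ be the total number of loops at $x$ and $y$. Put
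$$e=e_{xy},\quad \hat e=e_x+e_y,\quad \delta=r_x-r_y,\quad W=\omega_x+\omega_y,\quad E=e^TLe+4\ell,\quad E_0=\hat e^TL\hat e .$$
Then $E+E_0=2(r_x+r_y)$ and $0\le E_0\le r_x+r_y$.

Let $\mathcal S=\{a:a_x=a_y\}$ and $\bar G=G-Gee^TG/R_{xy}$. The matrix $\bar G$ is the inverse of the quadratic form $L$ restricted to the vectors in $\mathcal S$ orthogonal to $1$. We have $\Psi=\operatorname{tr}(\Omega\bar G)+t$, where in this appendix $t=H_{xy}/R_{xy}$. Put
$$g=\bar GLe=e-\frac{2Ge}{R_{xy}}=\sum_{z\ne x,y}(m_{xz}-m_{yz})\bar Ge_{xz},\qquad \tilde g=g+\frac\delta W\hat e .$$
Thus $g$ is the projection of $e$ on $\mathcal S$ with respect to $L$, and $t$ is the ratio of $(e-g)^T\Omega(e-g)$ to $(e-g)^TL(e-g)$. Completing the square in the terms for $x$ and $y$ in (1) gives
$$t(E-4\ell-g^TLg)=W-\delta^2/W+\tilde g^T\Omega\tilde g. \tag{A.4}$$

Construct a random graph $\Gamma'$ as follows. Turn each loop at $x$ or $y$ into an edge $xy$. For each other vertex $z$, share its edges to $\{x,y\}$ equally between $x$ and $y$. This leaves one edge over at each of $N_{xy}$ vertices. Pair these edges, and independently for each pair send one to $x$ and the other to $y$, the two choices being equally likely. Send an unpaired edge, if any, to $x$ or $y$ by a further fair coin.

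Then $|\delta'|\le1$, so no degree exceeds $k$. The forms $L$ and $\Omega$ on $\mathcal S$ are unchanged, and so are $\bar G$, $E$ and $W$. Optimality and (A.4) for $\Gamma'$ give
$$t(E-g'^TLg')\le W+\tilde g'^T\Omega\tilde g'. \tag{A.5}$$
This also holds if $\Gamma'$ is disconnected, because the left side is then zero.

The vector $g'$ is a sum of at most $E$ vectors $\bar Ge_{ij}$ with independent random signs. By the maximum principle, $\|\bar Ge_{ij}\|\le\|Ge_{ij}\|+\|Ge\|=O(1/r)$. Also $\bar GL\bar G=\bar G\preceq G$. Taking expectations in (A.5) therefore gives
$$tE\{1-O(1/r)\}\le W+O(kE/r^2).$$
If $y$ has the least degree, then $t\ge kR_{xy}/2\ge k/(2r)$, and so $E=O(r)$. Hence all degrees are $O(r)$, and $\|L\|=O(r)$. For every pair $x,y$ we now have
$$E=O(r),\qquad tE\le W+O(k/r). \tag{A.6}$$

*Step 3: the estimates in (a).* The number $\hat e^TLg=\hat e^TLe$ differs from $\delta$ by at most $2\ell$. Put $\nu=\min(2\ell,|\delta|)$. By the Cauchy-Schwarz inequality,
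$$\delta^2\le(|\hat e^TLg|+\nu)^2\le(E_0+\nu)(g^TLg+\nu).$$
As $r_x,r_y\le k$, we have $W\ge r_x+r_y+2|\delta|$. Hence $(E_0+\nu)E\le(r_x+r_y+\nu/2)^2\le W^2$, and so $\delta^2/W\le(W/E)(g^TLg+2\ell)$. By (A.4) and (A.6),
$$2\ell W/E+\tilde g^T\Omega\tilde g\le(t-W/E)(E-4\ell-g^TLg)=O(k/r).$$
Thus $\ell=O(1)$ and $\|\Pi\tilde g\|=O(r^{-1/2})$. Since $\hat e^TL\tilde g=\delta(1+E_0/W)+O(1)$, it follows that $\delta=O(r^{1/2})$. Consequently $\|g\|=O(r^{-1/2})$.

Now consider the identity $Le=(2/R_{xy})e+Lg$. Its entry at $z\ne x,y$ gives $m_{xz}-m_{yz}=O(r^{1/2})$. So $m_{ij}=p+O(r^{1/2})$ for all $i\ne j$. Its entry at $x$ then gives $2/R_{xy}=\theta+O(r^{1/2})$. Therefore $\|Ye_{xy}-e_{xy}\|=O(r^{-1/2})$, and averaging over $y$ yields $\|(Y-\Pi)e_x\|=O(r^{-1/2})$.

*Step 4: there are no loops.* Suppose that a bounded number of edges are changed, and put $Z=L'-L$. Write $Z=UXU^T$, where the columns of $U$ have the form $e_{ij}$, and $X$ is diagonal with entries $\pm1$. Since $U^TGU=O(1/r)$, the new graph is connected, and
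$$G'=G-GU(X+U^TGU)^{-1}U^TG.$$
By Step 3, $\theta GU=U+O(r^{-1/2})$. Hence
$$G'-G=-GZG+\theta^{-3}Z^2+O(r^{-7/2})=-\theta^{-2}Z+O(r^{-5/2}), \tag{A.7}$$
where the errors are in operator norm and have bounded rank.

Suppose there is a loop at $i$. Only $r+O(r^{1/2}+b)$ of the $br/2$ edges are loops or meet $i$, so some edge $xz$ has $x,z,i$ distinct. Replace this edge and the loop by $ix$ and $iz$. The degrees are unchanged, and $\operatorname{tr}Z=2$. By (A.7), $\Psi'-\Psi=-\{2+o(1)\}\omega/\theta^2<0$. This contradiction completes the proof of (a).

*Step 5: part (b).* Now $\ell=0$, $\Delta=O(1)$ and $t=\{1+o(1)\}\omega/\theta$. Combining (A.4) with the expectation of (A.5), and dividing by $\omega$, we obtain
$$\|g\|^2+g^TLg/\theta\le\mathbb E\big(\|g'\|^2+g'^TLg'/\theta\big)+o(1/r).$$
By (5), $\theta R_{xy}=2+O(1/r)$. So $g=-YPe+O(1/r)$, and the left side equals $2\sigma_{xy}/\theta+o(1/r)$.

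For $z,z'\notin\{x,y\}$, part (a) gives $\theta\bar Ge_{zz'}=e_{zz'}+O(r^{-1/2})$. So each of the at most $N_{xy}/2$ pairs contributes $\{4+o(1)\}/\theta^2$ to the right side, and an unpaired edge contributes $O(r^{-2})$. Multiplying by $\theta/2$ proves (b). □

## Appendix 2: Proof of Lemma 2

Connectedness was shown in Step 4 of Appendix 1. Here $Z_{jj}=\eta_j'-\eta_j$ and $\operatorname{tr}Z=0$. Put $\Theta=\sum(r_j'^2-r_j^2)=\sum(\eta_j'^2-\eta_j^2)$. By (2),
$$\Psi'-\Psi=\omega\operatorname{tr}(G'-G)-\sum_j\eta_j'(G'-G)_{jj}-\sum_jZ_{jj}G_{jj}-\frac{\eta'^TG'\eta'-\eta^TG\eta}{b\omega}.$$
We evaluate these terms with error $O\{(1+\Delta)\omega r^{-7/2}\}$.

By (5) and (A.7), the first term is
$$\frac\omega{\theta^3}\Big\{\operatorname{tr}Z^2-2\operatorname{tr}(BZ)-2\sum_{i<j}(m_{ij}'-m_{ij})\rho_{ij}\Big\}.$$
Since $B'=B-Z$,
$$\operatorname{tr}Z^2-2\operatorname{tr}(BZ)=\operatorname{tr}B'^2-\operatorname{tr}B^2=\Theta+2\sum_{i<j}(m_{ij}'^2-m_{ij}^2).$$

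By (A.7) and (17), which is an identity for loopless graphs, the next two terms together equal $\theta^{-2}\big(\Theta-2\sum_jZ_{jj}\kappa_j\big)$.

The numerator of the last term is $\eta'^T(G'-G)\eta'+(\eta'-\eta)^TG(\eta'+\eta)$. Both $\eta$ and $\eta'$ have norm $O\{(1+\Delta)b^{1/2}\}$. So (A.7) and Lemma 1(a) show that the last term is $-\Theta/(b\omega\theta)$, within the stated error.

Adding these expressions and multiplying by $\theta^3/(2\omega)$ gives the lemma. □
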